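# A Short Proof of the Axiomatic Characterization of pSALSA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borodin, Roberts, Rosenthal and Tsaparas characterized in-degree ranking (pSALSA) by three axioms. A link analysis algorithm that is strictly rank local, monotone and label-independent on all graphs of size $N$ never ranks a node strictly above one of larger in-degree. We give a short, self-contained proof. Relabeling by a single transposition shows that the links into a node, other than a self-link, can be given new sources without changing the ranking. Monotonicity then finishes the argument. The proof works for every $N$, with or without self-links, and covers configurations that the original argument leaves untreated.

**Keywords:** link analysis, in-degree, pSALSA, locality, monotonicity, axiomatic characterization.

## 1 Introduction

Many algorithms use the links between web pages to rank the pages by authority. Borodin, Roberts, Rosenthal and Tsaparas [2] developed a framework for comparing such algorithms through their formal properties. We take as their main theorem the characterization singled out in their summary [2, Theorem 9]. It states that an algorithm that is strictly rank local, monotone and label-independent is rank matching with pSALSA on all graphs of size $N\ge 3$. Here pSALSA is the algorithm whose weights are proportional to the in-degrees.

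The difficulty in the proof is that each node is both a page to be ranked and a possible source of links. A relabeling chosen to move the sources may also move the pages being compared. The proof in [2] needs one permutation to do both jobs correctly, and such a permutation does not always exist.

We avoid this difficulty by exchanging only two labels at a time. The proof consists of one lemma, which has no cases, and one application of monotonicity. It needs no decomposition of the in-links and no matching between sets of sources. The same lemma settles ties and, for graphs without self-links, describes what happens when monotonicity is dropped.

## 2 Previous Characterizations

### 2.1 The Characterization of pSALSA

Let $B(v)$ denote the set of nodes that link to $v$, and suppose that $|B(i)|>|B(j)|$. The proof in [2] introduces four disjoint sets with

$$B(j)=C\cup L,\qquad B(i)=C\cup R\cup E,\qquad |L|=|R|.$$

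It gives a third node $k$ the in-links from $C\cup R$, so that monotonicity places $i$ at least as high as $k$. (The text has $L$ at this point, but the use of monotonicity requires $R$.) It then constructs a second graph, and argues that $j$ and $k$ are tied by means of a relabeling that exchanges these two nodes and their sets of in-links.

This relabeling exists when $j,k\notin C\cup L\cup R$, but not in general. For example, take three nodes with $B(i)=\{j,k\}$ and $B(j)=\{i\}$. The only permutation that exchanges $j$ and $k$ fixes $i$, so it does not carry $B(j)$ into $B(i)$. A complete proof along these lines needs a further argument for such overlaps.

We keep two ideas from [2]: using a third node as a copy of one of the two being compared, and forcing a tie by combining locality with a relabeling. The difference is that we use the tie to prove that the ranking is invariant under a change of sources. For this purpose a transposition always suffices. The characterization also appears in the expanded journal article [3], where pSALSA is called InDegree.

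### 2.2 Characterizations in Social Choice

Rubinstein [5] characterized the ranking of tournament players by their number of wins. Van den Brink and Gilles [4] extended this to ranking by out-degree in directed graphs. Altman and Tennenholtz [1] axiomatized the corresponding approval voting system.

These results combine symmetry and independence with a *positive responsiveness* axiom, under which an additional link breaks a tie. The hypotheses of [2] include no such axiom and admit the constant algorithm, so these results do not apply as stated. We return to positive responsiveness in Section 4.1.

Our detailed comparison of proofs is with [2]. The descriptions of [1, 3, 4, 5] rest on abstracts and on recollection, and we have not rechecked their proofs. No result from any of these papers is used below.

## 3 Theoretical Analysis

### 3.1 The Three Properties

A graph $G$ on the nodes $\{1,\dots,N\}$ is specified by its *in-sets* $B(v)=\{u:u\to v\}$. Let $\overline{\mathcal G}_N$ be the set of all such graphs. Self-links may be either allowed throughout or forbidden throughout. The proofs cover both conventions, since they never introduce a self-link into a graph that has none.

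An algorithm $A$ maps each $G\in\overline{\mathcal G}_N$ to a weight vector $A(G)\in\mathbf R^N$. The *order* of $i$ and $j$ in $G$ is the sign (positive, zero or negative) of $A(G)[i]-A(G)[j]$. For a permutation $\pi$ of the nodes, $\pi G$ denotes the relabeled graph, in which $\pi(v)$ has in-set $\pi B(v)$. The following definitions restate those of [2].

**Definition 1** *An algorithm $A$ is*

- *monotone if $B(j)\subseteq B(i)$ implies $A(G)[j]\le A(G)[i]$;*
- *strictly rank local if the order of any two nodes is preserved by every change of the graph that preserves their two in-sets;*
- *label-independent if $A(\pi G)[\pi(v)]=A(G)[v]$ for all $G$, $\pi$ and $v$.*

In the proofs we shorten "strict rank locality" to "locality".

**Definition 2** *An algorithm $A$ is rank matching with pSALSA on $\overline{\mathcal G}_N$ if the two never order a pair of nodes in strictly opposite ways. Equivalently, in every $G\in\overline{\mathcal G}_N$,*

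$$|B(i)|>|B(j)|\quad\Longrightarrow\quad A(G)[i]\ge A(G)[j].$$

### 3.2 Changing the Sources of Links

**Lemma 1** *Let $A$ be strictly rank local and label-independent on $\overline{\mathcal G}_N$, and let $i\ne j$. In any graph $G$, the order of $i$ and $j$ is preserved when $B(j)$ is replaced by $\pi B(j)$, where $\pi$ is any permutation that fixes $j$.*

**Proof:** The transpositions $(i\;k)$ with $k\ne i,j$ generate the permutations that fix $j$, so it suffices to consider $\pi=(i\;k)$. By locality, the in-set of $k$ has no effect on the order of $i$ and $j$. We may therefore assume that $B(k)=\pi B(i)$.

Passing from $G$ to $\pi G$ now replaces $B(j)$ by $\pi B(j)$, and leaves the in-sets of $i$ and $k$ as they were. This passage preserves the order of $i$ and $k$, by locality, and exchanges their weights, by label independence. The two weights are therefore equal, so $i$ keeps its weight. Node $j$ also keeps its weight, since $\pi$ fixes it.

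Thus $i$ and $j$ have the same order in $\pi G$ as in $G$. By locality, this is also their order when $B(j)$ alone is replaced. □

In other words, we may replace $B(j)$ by any set of the same size, provided that we neither create nor remove a self-link. Interchanging $i$ and $j$ in the lemma, we may do the same to $B(i)$.

### 3.3 The Characterization

**Theorem 1** *Let $A$ be strictly rank local, monotone and label-independent on $\overline{\mathcal G}_N$. Then $A$ is rank matching with pSALSA on $\overline{\mathcal G}_N$.*

**Proof:** Let $|B(i)|>|B(j)|$. We use Lemma 1 to arrange that $B(j)\subseteq B(i)$ without changing the order of $i$ and $j$. Monotonicity then gives the result.

If $j\notin B(j)$, replace $B(j)$ by a subset of $B(i)\setminus\{j\}$ of size $|B(j)|$.

If $j\in B(j)$, then $|B(i)|\ge2$. We can thus ensure that $j\in B(i)$, if necessary by substituting $j$ for an element of $B(i)$ other than $i$. Now replace $B(j)$ by a subset of $B(i)$ of size $|B(j)|$ that contains $j$. □

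The last paragraph is needed only when self-links are allowed. Normalization multiplies a weight vector by a positive number, so the conclusion also holds for every normalized variant of $A$. This proves Theorem 9 of [2] in full. The restriction $N\ge3$ is unnecessary, since for $N=2$ the only permutation in Lemma 1 is the identity.

## 4 Further Consequences

The results in this section are not needed for Theorem 1.

### 4.1 Ties

Rank matching places no condition on nodes of equal in-degree. Lemma 1 determines their order as well.

**Proposition 1** *Let $A$ be strictly rank local and label-independent on $\overline{\mathcal G}_N$, and let $|B(i)|=|B(j)|$ in $G$. If both or neither of $i$ and $j$ have a self-link, then $A(G)[i]=A(G)[j]$. If $A$ is also monotone, then equality holds regardless of self-links.*

**Proof:** Assume that $i\ne j$. If both or neither have a self-link, let $\sigma=(i\;j)$ and use Lemma 1 to replace $B(j)$ by $\sigma B(i)$. Relabeling by $\sigma$ now preserves both in-sets and exchanges the two weights. By locality, the nodes are tied.

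Otherwise, say $i\in B(i)$ and $j\notin B(j)$. The common in-degree lies between $1$ and $N-1$, so some set of that size contains $i$ and omits $j$. By Lemma 1 we may replace both in-sets by this set. Monotonicity then gives a tie. □

**Remark:** Suppose that the algorithm in Theorem 1 is *strictly* monotone, that is, a proper inclusion of in-sets gives a strict inequality of weights. The inclusion produced in the proof of Theorem 1 is proper. Together with Proposition 1, this shows that $A$ gives exactly the in-degree ranking, including its ties.

**Remark:** When self-links are forbidden, we also obtain a characterization of the kind given in [4]. Let $A$ be strictly rank local and label-independent. Suppose that whenever $i$ ranks at least as high as another node $j$, adding a link into $i$ places $i$ strictly above $j$. By Proposition 1, nodes of equal in-degree are tied. If $|B(i)|>|B(j)|$, delete links into $i$ until the in-degrees agree, and then restore them one at a time. This places $i$ strictly above $j$, so $A$ again gives exactly the in-degree ranking.

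### 4.2 Dropping Monotonicity

Let $T$ be the graph in which $u\to v$ exactly when $u<v$. Its node $d+1$ has in-degree $d$.

**Proposition 2** *Suppose that self-links are forbidden, and let $A$ be strictly rank local and label-independent on $\overline{\mathcal G}_N$. Define $f(d)=A(T)[d+1]$ for $0\le d\le N-1$. Then, in every graph, the order of $i$ and $j$ is the sign of $f(|B(i)|)-f(|B(j)|)$.*

**Proof:** Proposition 1 covers equal in-degrees. If $i$ and $j$ have distinct in-degrees $d$ and $e$, relabel the graph so that these nodes become $d+1$ and $e+1$. Two applications of Lemma 1 give them the in-sets that they have in $T$. By locality, their order is the same as in $T$. □

Conversely, for any function $f$, the weights $f(|B(v)|)$ define a strictly rank local and label-independent algorithm.

## 5 Summary

We have proved the characterization of pSALSA from one observation: under strict rank locality and label independence, the links into a node, apart from a self-link, can be given new sources without affecting the ranking. Monotonicity is used only after one in-set has been moved inside the other. When self-links are forbidden, the first two axioms already force a ranking by some function of the in-degree, and monotonicity says only that this function is non-decreasing.

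## References

[1] A. Altman and M. Tennenholtz. Axiomatic foundations for ranking systems. *Journal of Artificial Intelligence Research*, 31:473–495, 2008.

[2] A. Borodin, G. O. Roberts, J. S. Rosenthal, and P. Tsaparas. Finding authorities and hubs from link structures on the World Wide Web. Manuscript, November 9, 2001. Preliminary version in *Proceedings of the 10th International World Wide Web Conference*, Hong Kong, 2001.

[3] A. Borodin, G. O. Roberts, J. S. Rosenthal, and P. Tsaparas. Link analysis ranking: algorithms, theory, and experiments. *ACM Transactions on Internet Technology*, 5(1):231–297, 2005.

[4] R. van den Brink and R. P. Gilles. Ranking by outdegree for directed graphs. *Discrete Mathematics*, 271:261–270, 2003.

[5] A. Rubinstein. Ranking the participants in a tournament. *SIAM Journal on Applied Mathematics*, 38:108–111, 1980.
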